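# The Value of Cycle Information in Shuffled Regression at High Signal-to-Noise Ratio, and a Lower Bound for Exponential Family Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shuffled regression, responses are linked to predictors through an unknown permutation. Exponential family priors on the permutation group encode knowledge about index pairs, but not about cycles. We quantify what this omission costs in Gaussian linear regression with a scalar response, known parameters, and $k$ mismatches among $n$ records. Suppose that $k\gg\log^{3/2}n$ and $k^2\ll\mathsf{SNR}\ll k^4/\log^2k$. For every cycle type, we determine the minimax denoising risk (in units of the noise variance) up to $o(k^2/\sqrt{\mathsf{SNR}})$, except at its jump points. The answer is a variational formula over subsets of cycles. If all nontrivial cycles have length $\ell$, with $\log^2n\ll\ell\ll k/\log^2n$, exact recovery has a sharp threshold at $\mathsf{SNR}=(\kappa k\ell/\log k)^2$, where $\kappa\approx0.306$ is explicit. In contrast, for $\mathsf{SNR}\gg n^2$ and any cycle type, the MAP estimator under every exponential family prior has worst-case risk at least $(\frac{4}{3\pi}-o(1))k^2/\sqrt{\mathsf{SNR}}$. The optimal estimators are not shown to be computationally efficient.

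## 1 Introduction

When two files are linked without reliable identifiers, some responses end up attached to the wrong predictors. Describing these errors by an unknown permutation $\pi^*$ goes back to DeGroot, Feder and Goel [2]. Recovering $\pi^*$ in linear regression is known to require a very large signal-to-noise ratio [3, 4]. For a scalar response and an unrestricted permutation of $n$ records, almost exact recovery begins at $\mathsf{SNR}\asymp n^2$ and exact recovery at $\mathsf{SNR}\asymp n^4$. In between, maximum likelihood makes on the order of $n^2/\sqrt{\mathsf{SNR}}$ errors [5, 6]. The two exponents persist when the regression parameter is unknown [7], and the local structure of the posterior is studied in [8].

To bring in prior knowledge, Wang, Ben-David and Slawski [1] introduced the priors

$$p(\rho)\propto\exp\Big(\gamma\sum_{i=1}^nM_{i\rho(i)}\Big),\qquad\rho\in\mathcal P(n).\tag{1}$$

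These cover sparse, banded and block-structured shuffling, and the MAP estimator solves a linear assignment problem. Theorem 1 of [1] bounds the denoising error of this estimator for $M=I_n$. The conclusion of [1] points out that numbers and lengths of cycles cannot be expressed through (1). It leaves open whether such information matters statistically, and whether a well-chosen $M$ could substitute for it. Priors on cycle structure have since been used for graph matching [9], and planted cycles have been studied under independent edge weights [10]. We know of no earlier work giving the risk, or a recovery threshold with its constant, for shuffled regression with a given cycle type.

The present paper answers both questions in the model of Theorem 1 of [1], at high signal-to-noise ratio. The cycle type behaves like an error-correcting code. In the range stated in the abstract, one variational formula gives the first-order risk for all cycle types. For cycles of a common intermediate length, the code achieves capacity: exact recovery becomes possible as soon as the information in the cycle type exceeds the entropy of the linkage errors. For $\mathsf{SNR}\gg n^2$, MAP estimation under (1) obtains none of this gain.

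Formulas of a similar kind occur in coding theory [13] and for planted subgraphs [11]. Passing from an entropy to a discontinuous risk by differentiation is a standard device [12, 13]. The main new ingredient is a counting bound for products of permutations (Lemma 2), together with an argument showing that merging and splitting cycles gives competing permutations no first-order advantage.

**Paper organization.** §2 motivates and sets up the problem. §3 states and discusses the results, and §4 concludes. All proofs are in the appendix.

**Notations.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $[n]$ | $\{1,\dots,n\}$ | $\mathcal P(n)$, $\mathcal P(V)$ | permutations of $[n]$, of $V$ |
| $\Pi^*$ | matrix of $\pi^*$ | $\tau\rho$ | $\rho$ followed by $\tau$ |
| $\operatorname{supp}\tau$ | points moved by $\tau$ | $\lvert\tau\rvert$ | least number of transpositions with product $\tau$ |
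| $\varphi$, $\Phi$ | $N(0,1)$ density and CDF | $a\ll b$ | $a/b\to0$ |

**Conventions.** Limits are taken as $n\to\infty$, and the cycle type and $\mathsf{SNR}$ may depend on $n$. Logarithms are natural. An unadorned $\pi$ is the number $3.14\ldots$, and $C$ is an absolute constant that may change from line to line.

## 2 Approach

As in [1], we observe $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with

$$y_i=\mu_{\pi^*(i)}+\sigma_*\epsilon_i,\qquad\mu_i=\mathbf x_i^\top\beta^*,\qquad\mathbf x_i\sim N(0,I_d),\quad\epsilon_i\sim N(0,1).\tag{2}$$

All $\mathbf x_i$ and $\epsilon_i$ are independent, $\beta^*$ and $\sigma_*$ are known, and $\mathsf{SNR}=\|\beta^*\|_2^2/\sigma_*^2$.

### 2.1 Motivating example

The reasoning in this subsection is heuristic. At high $\mathsf{SNR}$, the uncertainty about $\pi^*$ comes from isolated pairs of records with nearly equal means. If two means differ by $g\sigma_*$, the log-likelihood ratio for exchanging them is $N(-g^2,2g^2)$. Near zero, $g$ has density $1/(2\sqrt{\pi\,\mathsf{SNR}})$. Summing over the pairs among $N$ shuffled records gives a posterior entropy of about $\kappa N^2/\sqrt{\mathsf{SNR}}$, where

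$$\kappa=\frac1{4\sqrt\pi}\int_{\mathbb R}\mathbf E\log\big(1+e^{-g^2+\sqrt2\,gZ}\big)\,dg\approx0.306,\qquad Z\sim N(0,1).\tag{3}$$

A single exchange merges two cycles or splits one, so it is detected if the cycle type is known. A large set of exchanges escapes detection only if it happens to reproduce all cycle lengths. This suggests comparing the entropy above with the log-probability of that coincidence. The comparison has to be made on every subset of cycles, since the exchanges can be confined to such a subset.

### 2.2 Cycle types

Let $\lambda=(\lambda_1,\dots,\lambda_c)$ list the lengths of the nontrivial cycles of $\pi^*$. The number of mismatches is $k=\sum_i\lambda_i$. Let $\mathcal C_\lambda\subset\mathcal P(n)$ be the set of permutations of this type. For $J\subset[c]$, put

$$k_J=\sum_{i\in J}\lambda_i,\qquad z_J=\prod_{i\in J}\lambda_i\;\prod_{\ell\ge2}\big|\{i\in J:\lambda_i=\ell\}\big|!\,.$$

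A uniform permutation of $k_J$ points has type $(\lambda_i)_{i\in J}$ with probability $1/z_J$. Define

$$F_\lambda(s)=\max_{J\subset[c]}\Big\{\frac{\kappa k_J^2}{\sqrt s}-\log z_J\Big\},\tag{4}$$

where the empty set has value $0$. Let $\bar k(s)$ be $k_J$ for any maximizer $J$. Adding the optimality inequalities at two values of $s$ shows that $\bar k$ is non-increasing.

We study the minimax risk for the loss used in [1],

$$R_\lambda=\inf_{\widehat m}\max_{\pi^*\in\mathcal C_\lambda}\sigma_*^{-2}\,\mathbf E\|\widehat m(\mathcal D)-\Pi^*\mu\|_2^2,$$

and the conditional entropy $H_\lambda=H(\pi^*\mid\mathcal D)$ for $\pi^*$ uniform on $\mathcal C_\lambda$.

Relabeling the records conjugates $\pi^*$ and preserves the law of the design. The posterior mean under the uniform prior therefore has constant risk on $\mathcal C_\lambda$, and $R_\lambda$ equals the Bayes risk. A draw from the posterior is a permutation-valued estimator with risk $2R_\lambda$.

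## 3 Theoretical Insights

**Arbitrary cycle types.** The first result holds under the assumption

$$k\gg\log^{3/2}n,\qquad k^2\ll\mathsf{SNR}\ll k^4/\log^2k.\tag{A}$$

**Theorem 1.** *Assume (2) and (A). For every sequence of cycle types,*

$$H_\lambda=F_\lambda(\mathsf{SNR})+o\big(k^2/\sqrt{\mathsf{SNR}}\big).$$

*Moreover, for every fixed $\varepsilon\in(0,1)$,*

$$\kappa\,\bar k\big((1+\varepsilon)\mathsf{SNR}\big)^2-o(k^2)\;\le\;\sqrt{\mathsf{SNR}}\;R_\lambda\;\le\;\kappa\,\bar k\big((1-\varepsilon)\mathsf{SNR}\big)^2+o(k^2).$$

For a single $k$-cycle, the theorem gives $R_\lambda\sim\kappa k^2/\sqrt{\mathsf{SNR}}$, the largest possible value. In general, the cycle type replaces $k$ in this expression by $\bar k$.

As an illustration, let $\lambda=(2,3,\dots,L)$ and $n=k$, and fix $\theta$ by $\kappa k^2/\sqrt{\mathsf{SNR}}=\theta L\log L$. Here $\log z_J=|J|\log L+O(L)$, so to first order one keeps the cycles longer than $tL$ and maximizes $\theta(1-t^2)^2-(1-t)$ over $t\in[0,1]$.

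- For $\theta<27/32$, the ratio of $R_\lambda$ to $\kappa k^2/\sqrt{\mathsf{SNR}}$ tends to $0$.
- For $\theta>27/32$, it tends to $(1-t^2)^2$, where $t$ is the smallest positive root of $4\theta t(1-t^2)=1$.

The ratio thus jumps from $0$ to $64/81$ and then increases continuously towards $1$.

**Cycles of equal length.** In this case the transition is all-or-nothing.

**Theorem 2.** *Assume (2), let $\lambda_1=\dots=\lambda_c=\ell$, fix $\varepsilon\in(0,1)$, and put*

$$\mathsf{SNR}_c=\Big(\frac{\kappa\,k\,\ell}{\log k}\Big)^2.$$

*(a) Assume (A). If $\mathsf{SNR}\ge(1+\varepsilon)\mathsf{SNR}_c$, then $R_\lambda=o(k^2/\sqrt{\mathsf{SNR}})$. If $\mathsf{SNR}\le(1-\varepsilon)\mathsf{SNR}_c$, then $R_\lambda\sim\kappa k^2/\sqrt{\mathsf{SNR}}$.*

*(b) Assume instead that $\log^2n\ll\ell\ll k/\log^2n$. If $\mathsf{SNR}\ge(1+\varepsilon)\mathsf{SNR}_c$, some estimator equals $\pi^*$ with probability tending to one, uniformly on $\mathcal C_\lambda$. If $\mathsf{SNR}\le(1-\varepsilon)\mathsf{SNR}_c$ and $\pi^*$ is uniform on $\mathcal C_\lambda$, every estimator equals $\pi^*$ with probability tending to zero.*

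Just below the threshold, the risk is as large as for a single $k$-cycle. Just above it, the permutation is recovered without error. This differs from the unrestricted problem, where the number of errors decreases gradually [5].

**Exponential family priors.** Let $\widehat\Pi_M$ be a MAP estimator under (1). The parameters $\gamma>0$ and $M\in[-\infty,\infty)^{n\times n}$ are nonrandom, but may depend on $\lambda$, $\beta^*$ and $\sigma_*$. We require only that some permutation has positive prior weight.

**Theorem 3.** *Assume (2), $k\to\infty$ and $\mathsf{SNR}\gg n^2$. Let $\pi^*$ be uniform on $\mathcal C_\lambda$. Uniformly in $\lambda$, $M$ and $\gamma$,*

$$\sigma_*^{-2}\,\mathbf E\|(\widehat\Pi_M-\Pi^*)\mu\|_2^2\ge\Big(\frac4{3\pi}-o(1)\Big)\frac{k^2}{\sqrt{\mathsf{SNR}}}.$$

The bound depends on $\lambda$ only through $k$. Its constant $4/(3\pi)\approx0.424$ is what the calculation of §2.1 gives when each close pair is simply put in sorted order. No choice of $M$ or $\gamma$ can therefore push the guarantee of [1] below this level.

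For example, let $k=n$ and $\ell=\sqrt n$. The exact recovery threshold drops from order $n^4$ to $\kappa^2n^3/\log^2n$. At $\mathsf{SNR}=n^3$, the cycle type yields $\pi^*$ exactly with high probability, while every MAP estimator under (1) has risk at least of order $\sqrt n$.

## 4 Conclusion

In the regimes considered here, cycle information has an exactly computable value, and MAP estimation under the priors (1) cannot realize it. Several questions remain open. Our optimal procedures sum or maximize over a conjugacy class, and we do not know whether $\mathsf{SNR}_c$ can be reached in polynomial time. Theorem 1 does not cover $\mathsf{SNR}=O(k^2)$, unknown $\beta^*$, or multivariate responses. Theorem 3 concerns the MAP estimator only, and we have not proved an analogue for the posterior mean under (1).

## Appendix A. Auxiliary results

Rescale so that the $\mu_a$ are standard normal, and put

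$$\sigma=\mathsf{SNR}^{-1/2},\qquad T=k^2\sigma.$$

Let $\pi^*$ be uniform on $\mathcal C_\lambda$, and write $y_i=\mu_{\pi^*(i)}+\sigma\xi_{\pi^*(i)}$. Then $\omega=(\mu_a,\xi_a)_{a\in[n]}$ is independent of $\pi^*$. The likelihood ratio of $\tau\pi^*$ to $\pi^*$ is

$$W(\tau)=\prod_a\frac{\varphi\big(\xi_a+(\mu_a-\mu_{\tau(a)})/\sigma\big)}{\varphi(\xi_a)}.$$

It depends only on $\omega$ and factors over the cycles of $\tau$. The posterior probability of $\pi^*$ is $1/Z_\lambda$, so

$$H_\lambda=\mathbf E\log Z_\lambda,\qquad Z_\lambda=\sum_{\tau:\ \tau\pi^*\in\mathcal C_\lambda}W(\tau).$$

As in [5, 6], we use

$$\mathbf E\sqrt{W(\tau)}=\mathbf E\exp\Big(-\sum_a\frac{(\mu_a-\mu_{\tau(a)})^2}{8\sigma^2}\Big)\le(2\sigma)^{|\tau|}.\tag{5}$$

To see the inequality, drop one term from each cycle and integrate out the $\mu_a$ successively, using $\varphi\le1/\sqrt{2\pi}$.

For a transposition $(a\,b)$, put $g_{ab}=(\mu_a-\mu_b)/\sigma$. This variable has density $\frac{\sigma}{2\sqrt\pi}e^{-\sigma^2g^2/4}$, and

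$$\log W_{ab}=-g_{ab}^2-g_{ab}(\xi_a-\xi_b).$$

Let $h_{ab}=\log(1+W_{ab})$. Then $\mathbf Eh_{ab}\le2\kappa\sigma$. Since $\log(1+w)\le\sqrt w$, we also have $\kappa\le1/2$.

In Lemmas 1 and 3 we assume

$$n=k,\qquad k\sigma\to0,\qquad T/\log k\to\infty.\tag{6}$$

### A.1 The weight of a union of cycles

Fix $K$. Call a pair $\{a,b\}$ *regular* if $|g_{ab}|\le K$, $h_{ab}\le K$, and every other mean is farther than $2K\sigma$ from both $\mu_a$ and $\mu_b$. Regular pairs are disjoint. Let $A$ be their union, and define

$$U(V)=\sum_{\{a,b\}\subset V\text{ regular}}h_{ab},\qquad U=U([k]),\qquad\Gamma=\sum_\zeta\log\big(1+2^{|\zeta|}W(\zeta)\big).$$

The last sum runs over all cycles $\zeta$ on $[k]$ of length at least two, other than the regular transpositions.

Let $Z_x(V)=\sum_{\tau\in\mathcal P(V)}x^{|\tau|}W(\tau)$. Every permutation is a set of cycles, and $\log(1+xw)\le x\log(1+w)$ for $x\ge1$. Hence

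$$U(V)\le\log Z_x(V)\le xU(V)+\Gamma\qquad(1\le x\le2).\tag{7}$$

**Lemma 1.** *Assume (6) and fix $\varepsilon\in(0,1/2)$. There is $K$ such that the following holds for all sufficiently small fixed $\eta>0$.*

*(i) $U/T$ converges in $L^1$ to some $\kappa_K\in[\kappa-\varepsilon,\kappa]$, and $\mathbf E\Gamma\le(\varepsilon^2+o(1))T$.*

*(ii) There is an event $\mathcal G$ of probability at least $1-2\varepsilon-o(1)$ on which $U\le T$, $\Gamma\le\varepsilon T$, and $A$ has at most $e^{\varepsilon^2T/K}$ subsets of size at most $\eta T$. On $\mathcal G$, every union $V$ of at most $\eta T$ cycles of $\pi^*$ satisfies*

$$U(V)\le\kappa\sigma|V|^2+3\varepsilon T,\qquad\log Z_{1+\varepsilon}(V)\le\kappa\sigma|V|^2+6\varepsilon T.\tag{8}$$

*Proof.* (i) Let $\bar U=\sum_{a<b}h_{ab}\mathbb I(|g_{ab}|\le K,\ h_{ab}\le K)$. Its mean is $(\kappa_K+o(1))T$, where $\kappa_K\uparrow\kappa$ as $K\to\infty$. Only pairs sharing an index are correlated, so its variance is $O(k^2\sigma+k^3\sigma^2)=O(T)$ for fixed $K$. Given the variables of a pair, a third mean lies within $2K\sigma$ with probability $O(Kk\sigma)=o(1)$. Thus $\mathbf E(\bar U-U)=o(T)$, which proves the convergence.

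Irregular transpositions contribute at most $2(\kappa-\kappa_K+o(1))T$ to $\mathbf E\Gamma$. By (5), longer cycles contribute at most $\sum_{r\ge3}k^r(2\sqrt2\,\sigma)^{r-1}=o(T)$. Choose $K\ge1/\varepsilon$ with $2(\kappa-\kappa_K)\le\varepsilon^2$.

(ii) The expected number of regular pairs is at most $KT$. By (i) and Markov's inequality, with probability at least $1-2\varepsilon-o(1)$,

$$U\le(\kappa+\varepsilon)T\le T,\qquad\Gamma\le\varepsilon T,\qquad|A|\le2K^2T.$$

Condition on such an $\omega$. Take $\eta\le\varepsilon/K$ so small that the number of sets $B\subset A$ with $|B|\le\eta T$, which is at most $(2eK^2/\eta)^{\eta T}$, does not exceed $e^{\varepsilon^2T/K}$.

For such a set $B$, let $V(B)$ be the union of the cycles of $\pi^*$ that meet $B$. The law of $\pi^*$ is invariant under conjugation. So, given $|V(B)|=N$, the set $V(B)\setminus B$ is uniform among subsets of $[k]\setminus B$ of size $N-|B|$. Such a set is a Bernoulli sample with rate $p=(N-|B|)/(k-|B|)\le N/k$, conditioned on an event of probability at least $1/(k+1)$.

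In the Bernoulli sample, the regular pairs avoiding $B$ are included independently with probability $p^2$. Their squared weights sum to at most $KU\le KT$. By Hoeffding's inequality, their total weight exceeds $p^2U+\varepsilon T$ with probability at most $e^{-2\varepsilon^2T/K}$. The pairs meeting $B$ weigh at most $K|B|\le\varepsilon T$.

A union bound shows that $V(B)$ satisfies the first inequality in (8) for all $B$, except with probability $(k+1)e^{-\varepsilon^2T/K}=o(1)$. For a general $V$, form $B$ by choosing one point of $A$ in each cycle of $V$ that meets $A$. Then $V(B)\subset V$ and $U(V(B))=U(V)$. The second inequality in (8) follows from the first and (7). ∎

### A.2 The probability of a prescribed cycle type

For a partition $\alpha$ of $N$ with $j$ parts, let $N!/z_\alpha$ be the number of permutations of type $\alpha$, and put

$$\Theta_\alpha=\frac{j!\prod_i\alpha_i}{N^j}\le1.$$

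Counts like the following are related to double Hurwitz numbers [15]. We need a bound that is uniform in the number of parts.

**Lemma 2.** *Let $\alpha,\alpha'$ be partitions of $N=|V|$ with $j$ and $j'$ parts. Fix $\tau\in\mathcal P(V)$ other than the identity, and let $\rho$ be uniform among permutations of $V$ of type $\alpha$. For every $u\in(0,1]$,*

$$\mathbf P\big(\tau\rho\text{ has type }\alpha'\text{ and }\langle\tau,\rho\rangle\text{ is transitive}\big)\le\Big(\frac{22}{u^2}\Big)^{j+j'}(1+u)^{4|\tau|}\,\Theta_\alpha\Theta_{\alpha'}\frac N{z_{\alpha'}}.$$

*The probability is zero unless $|\tau|\ge j+j'-2$.*

*Proof.* Let $S=\operatorname{supp}\tau$, $s=|S|$ and $q=j+j'-1$. We count the permutations $\rho$ in the event.

By transitivity, every cycle of $\rho$ meets $S$. So $V$ is partitioned into *arcs* $(a,\rho a,\dots,\rho^{t(a)-1}a)$, $a\in S$, where $t(a)$ is the first return time to $S$. Let $f(a)=\rho^{t(a)}a$. The permutation $\tau\rho$ has the same arcs, with return map $f'=\tau f$.

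Form a bipartite multigraph whose vertices are the $j$ cycles of $f$ and the $j'$ cycles of $f'$. Each $a\in S$ is an edge joining the two cycles that contain it. This graph is connected by transitivity. Choose a rooted spanning tree, with edge set $D\subset S$ of size $q$.

*Counting the maps $f$.* For $a\in D$, let $v(a)$ be the endpoint farther from the root. Record whether $v(a)$ is a cycle of $f$ or of $f'$, and record its number $d(a)$ of child edges. Since $\sum_ad(a)\le q$, there are at most $2^q\binom{2q}q\le8^q$ such records for a given $D$.

We claim that $D$, the record, and the restriction of $f$ to $S\setminus D$ determine $f$. Suppose that $f$, and hence $f'$, is known outside a nonempty set $D'\subset D$. For $a\in D'$, trace known values backwards from $a$ as far as possible, using $f$ or $f'$ as the record indicates. Call $a$ *ready* if the resulting path contains $d(a)$ elements of $D\setminus\{a\}$.

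The cycle $v(a)$ contains exactly $d(a)+1$ elements of $D$. If $a$ is ready, it is therefore the only point of $v(a)$ with unknown image, and that image is the first point of the path. An edge of $D'$ farthest from the root is always ready. This proves the claim by induction. The number of possible $f$ is thus at most $8^q\binom sq\,s!/q!$.

*Counting the permutations $\rho$ with a given $f$.* The parts of $\alpha$ can be assigned to the cycles of $f$ in $N^j\Theta_\alpha/z_\alpha$ ways, and likewise for $\alpha'$ and $f'$. The lengths $t(a)$, $a\notin D$, are positive with sum at most $N-q$, which gives at most $\binom{N-q}{s-q}$ choices. The remaining lengths are then forced, by removing leaves of the tree one at a time. Finally, the arcs can be filled in $(N-s)!$ ways.

Multiplying these counts and dividing by $N!/z_\alpha$ bounds the probability by

$$8^q\binom sq^2\frac{(N-q)!\,N^q}{N!}\,\Theta_\alpha\Theta_{\alpha'}\frac N{z_{\alpha'}}.$$

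The stated bound follows from $N!/(N-q)!\ge(N/e)^q$, $8e<22$, $\binom sq\le(1+u)^su^{-q}$ and $s\le2|\tau|$.

For the last assertion, write $\tau$ as a product of $|\tau|$ transpositions and apply them to $\rho$ in turn. Each one merges two cycles or splits one. By transitivity, at least $j-1$ of them join two orbits of the group generated by $\rho$ and the earlier transpositions. These are merges, so $j'\le j+|\tau|-2(j-1)$. ∎

### A.3 Competitors that touch many cycles

The estimate on short pieces in the next proof is in the spirit of [16].

**Lemma 3.** *Assume (6) and fix $\eta>0$. Let $Z^{\rm many}$ be the part of $Z_\lambda$ coming from those $\tau$ whose support meets more than $\eta T$ cycles of $\pi^*$. Then $\mathbf E[Z^{\rm many}\mathbb I_{\mathcal G}]\to0$.*

*Proof.* Fix $\tau$ with $m=|\tau|<k/4$. Using $(a_1\,a_2\cdots a_r)=(a_1\,a_r)\cdots(a_1\,a_2)$, write $\tau$ as a product of $m$ transpositions, each containing a point that occurs in no earlier one. Apply them to $\pi^*$ in turn.

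Call a cycle *short* if its length is at most $L=k/\sqrt T$. Let $t$ be the number of splits that produce a short cycle. Each such split raises the number of short cycles by at most two. Each merge involving a short cycle lowers that number, and all other steps leave it unchanged.

If $\tau\pi^*\in\mathcal C_\lambda$, there are consequently at most $2t$ merges involving a short cycle. At most $t+4t$ short cycles of $\pi^*$ are then touched. At most $\sqrt T$ cycles of $\pi^*$ are not short. Hence $\tau$ contributes to $Z^{\rm many}$ only if $t\ge t_0=(\eta T-\sqrt T)/5$.

By conjugation invariance, we may fix $\pi^*$ and instead place the points of $\operatorname{supp}\tau$ at random, in order of appearance. At each step the new point is uniform over at least $k/2$ positions. At most $2L$ of these cause a split that produces a short cycle. Therefore $\mathbf P(t\ge t_0)\le2^m(4/\sqrt T)^{t_0}$.

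For $m\ge k/4$, we use the trivial bound $1\le2^m2^{-k/4}$. The event $\{Z_2([k])\le e^{3T}\}$ depends only on $\omega$, and it contains $\mathcal G$ by (7). Summing over $\tau$ gives

$$\mathbf E[Z^{\rm many}\mathbb I_{\mathcal G}]\le e^{3T}\max\big\{2^{-k/4},\,(4/\sqrt T)^{t_0}\big\}.$$

This tends to zero because $T\to\infty$ and $T=o(k)$. ∎

## Appendix B. Proof of Theorem 1

**Step 1: removing the fixed points.** Let $S^*=\operatorname{supp}\pi^*$. Declare $i\in S^*$ when $|y_i-\mu_i|>2\sigma\sqrt{\log n}$. For a mismatched record, $y_i-\mu_i\sim N(0,2+\sigma^2)$. Each decision is thus wrong with probability at most

$$2n^{-2}+C(k/n)\sigma\sqrt{\log n}.\tag{9}$$

Under (A) we have $1/n\le k\sigma=o(1)$. Fano's inequality for each index gives

$$H(S^*\mid\mathcal D)=O(k\sigma\log^{3/2}n)=o(T).$$

Now $H_\lambda=H(S^*\mid\mathcal D)+H(\pi^*\mid\mathcal D,S^*)$, and the last term is the entropy of the same problem with $n=k$. For the entropy formula we may therefore assume (6). Write $F=F_\lambda(\mathsf{SNR})\ge0$.

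Generate $\pi^*$ by choosing a uniform ordered partition $(V_1,\dots,V_c)$ of $[k]$ with $|V_i|=\lambda_i$, and then a uniform cycle on each part. Let $V_J=\bigcup_{i\in J}V_i$. For disjoint index sets $J_1,\dots,J_b$, the restrictions of $\pi^*$ to $V_{J_1},\dots,V_{J_b}$ are, given these sets, independent and uniform of their types.

**Step 2: lower bound.** Fix $J$, and let $Z_J'\le Z_\lambda$ be the part of $Z_\lambda$ coming from $\tau\in\mathcal P(V_J)$.

Given $V_J$, consider the data indexed by $V_J$. Their density under the uniform prior on $\mathcal P(V_J)$, divided by their true density, equals $Z_1(V_J)/(z_JZ_J')$. Therefore

$$\mathbf E\,\frac{Z_1(V_J)}{z_JZ_J'}=1.\tag{10}$$

By Jensen's inequality, (7) and Lemma 1(i),

$$H_\lambda\ge\mathbf EU(V_J)-\log z_J=\frac{k_J(k_J-1)}{k(k-1)}\,\mathbf EU-\log z_J\ge\kappa\sigma k_J^2-\log z_J-(\varepsilon+o(1))T.$$

Maximizing over $J$ and letting $\varepsilon\to0$ gives $H_\lambda\ge F-o(T)$.

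**Step 3: upper bound.** Fix $\delta\in(0,1/2)$ and apply Lemma 1 with $\varepsilon=\delta^2$. The constant $\eta$ is taken sufficiently small in terms of $\delta$ and $K$.

The *components* of $\tau$ are the orbits of $\langle\tau,\pi^*\rangle$ that meet $\operatorname{supp}\tau$. Each is a union of cycles of $\pi^*$, all of which meet $\operatorname{supp}\tau$, and is also a union of cycles of $\tau\pi^*$. If $\tau\pi^*\in\mathcal C_\lambda$, the components contain in total equally many cycles of $\pi^*$ and of $\tau\pi^*$.

Call a component *large* if it has at least $\delta k$ points. Factoring $\tau$ into its restrictions to the large components and to the others gives

$$Z_\lambda\le Z^{\rm many}+Z^{\rm sm}Z^{\rm lg}.\tag{11}$$

Both new sums add up $W(\tau)$ over permutations $\tau$, including the identity, whose components contain at most $\eta T$ cycles of $\pi^*$. They differ as follows.

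- In $Z^{\rm sm}$, no component is large.
- In $Z^{\rm lg}$, all components are large. They contain at most $\eta T$ cycles of $\tau\pi^*$, and the lengths of these cycles form a sub-multiset of $\lambda$.

*Small components.* Work on $\mathcal G$, and consider a term $\tau$ of $Z^{\rm sm}$. Pack its components greedily into at most $2/\delta$ groups, each with at most $2\delta k$ points. In each cycle of $\pi^*$ that lies in a group and meets $A$, mark one point of $A$ and color it by its group. The number of possible colored sets is at most $e^{\varepsilon^2T/K}(2/\delta)^{\eta T}\le e^{\varepsilon T}$.

Let $B_1,B_2,\dots$ be the color classes. The sets $V(B_i)$ are disjoint and have at most $2\delta k$ points each. Every regular transposition among the cycles of $\tau$ lies inside one of them. For a given colored set, the sum over the choices of these transpositions is, by (8), at most

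$$\exp\sum_iU(V(B_i))\le\exp\Big(2\kappa\delta T+\frac2\delta\cdot3\varepsilon T\Big).$$

The sum over the other cycles of $\tau$ is at most $e^\Gamma\le e^{\varepsilon T}$. Hence $Z^{\rm sm}\le e^{8\delta T}$ on $\mathcal G$.

*Large components.* A term of $Z^{\rm lg}$ has $b\le1/\delta$ components $V_{J_1},\dots,V_{J_b}$. There are disjoint sets $J_1',\dots,J_b'\subset[c]$ such that $\tau\pi^*$ has type $(\lambda_i)_{i\in J_t'}$ on $V_{J_t}$. In particular,

$$k_{J_t'}=k_{J_t}\ge\delta k,\qquad\sum_t|J_t|\le\eta T,\qquad\sum_t|J_t'|\le\eta T.$$

Fix these index sets. On $\mathcal G$, each $V_{J_t}$ satisfies the second inequality in (8), which is a condition on $\omega$ and $V_{J_t}$ alone. Replace $\mathbb I_{\mathcal G}$ by the indicator of these conditions, and condition on $\omega,V_{J_1},\dots,V_{J_b}$. Apply Lemma 2 on each component, with $(1+u)^4=1+\varepsilon$ and $C_\varepsilon=22/u^2$. The expected contribution of the fixed index sets is at most

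$$\prod_{t=1}^bC_\varepsilon^{|J_t|+|J_t'|}\,\Theta_{J_t}\Theta_{J_t'}\,k\,\exp\big(\kappa\sigma k_{J_t'}^2-\log z_{J_t'}+6\varepsilon T\big).\tag{12}$$

Here $\Theta_J$ stands for $\Theta_\alpha$ with $\alpha=(\lambda_i)_{i\in J}$.

Put $J'=\bigcup_tJ_t'$. The multinomial theorem gives $z_{J'}\le b^{|J'|}\prod_tz_{J_t'}$. Since $J'$ is a candidate in (4),

$$\sum_t\big(\kappa\sigma k_{J_t'}^2-\log z_{J_t'}\big)\le F+\eta T\log(1/\delta).$$

The factors $\Theta$ pay for the sum over index sets, because

$$\sum_{|J|=j,\ k_J\ge\delta k}\Theta_J\le(\delta k)^{-j}\,j!\sum_{|J|=j}\prod_{i\in J}\lambda_i\le\delta^{-j}.$$

The factor $k^b$, and the choices of $b$ and of the cardinalities of the index sets, contribute $k^{O(1/\delta)}=e^{o(T)}$. Summing (12) yields, for small $\eta$,

$$\mathbf E[Z^{\rm lg}\mathbb I_{\mathcal G}]\le e^{F+6\delta T+o(T)}\,\big(C_\varepsilon^2\delta^{-3}\big)^{\eta T}\le e^{F+7\delta T+o(T)}.$$

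By (11), Lemma 3 and Markov's inequality, $\log Z_\lambda\le F+17\delta T$ outside an event of probability $2\varepsilon+o(1)$. On that event we use $\log Z_\lambda\le U+\Gamma$, which by Lemma 1(i) adds at most $(\varepsilon+\varepsilon^2+o(1))T$ to the expectation. Letting $\delta\to0$ gives $H_\lambda\le F+o(T)$.

**Step 4: from entropy to risk.** We return to general $n$, and let $\varepsilon$ be as in the theorem. We use the following identity from [14]. If $X$ is a square-integrable random vector and $Z$ is an independent standard normal vector, then

$$\frac d{ds}I(X;\sqrt sX+Z)=\frac12\,\mathbf E\big\|X-\mathbf E[X\mid\sqrt sX+Z]\big\|_2^2,$$

and the right side is non-increasing in $s$.

Apply this conditionally on $\mu$ to $X=\Pi^*\mu$, which determines $\pi^*$ almost surely. With $s=\mathsf{SNR}$, $s_-=s/(1+u)^2$ and $s_+=s/(1-u)^2$, we obtain

$$H_\lambda(s_-)-H_\lambda(s)\ge\tfrac12\big(1-(1+u)^{-2}\big)R_\lambda,\qquad H_\lambda(s)-H_\lambda(s_+)\le\tfrac12\big((1-u)^{-2}-1\big)R_\lambda.$$

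Inserting the maximizers at $s_-$ and $s_+$ into (4) gives

$$F_\lambda(s_-)-F_\lambda(s)\le\kappa u\sigma\,\bar k(s_-)^2,\qquad F_\lambda(s)-F_\lambda(s_+)\ge\kappa u\sigma\,\bar k(s_+)^2.$$

For fixed $u$, the entropy formula holds at $s$ and at $s_\pm$. For small $u$, we have $(1-\varepsilon)s\le s_-<s_+\le(1+\varepsilon)s$. Since $\bar k$ is non-increasing, the asserted bounds on $\sqrt s\,R_\lambda$ follow with error $O(uk^2)+o(k^2)$. Let $u\to0$. ∎

## Appendix C. Proof of Theorem 2

Put $\theta=\sqrt{\mathsf{SNR}_c/\mathsf{SNR}}$, so that $\kappa T=\theta c\log k$. For $|J|=j$, we have $z_J=j!\,\ell^j$ and $1\le c^j/j!\le e^c$. Hence

$$j\log k-c\le\log z_J\le j\log k.\tag{13}$$

**Part (a).** With $t=j/c$, the objective in (4) exceeds $(\theta t^2-t)\,c\log k$ by an amount in $[0,c]$.

If $\theta<1$, comparison with $t=0$ shows that a maximizer satisfies $(1-\theta)\,t\log k\le1$. If $\theta>1$, comparison with $t=1$ gives $(\theta-1)(1-t)\log k\le1$. So $\bar k/k$ tends to $0$ or to $1$ when $\theta$ stays bounded away from $1$, from below or above respectively. Apply Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$.

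**Part (b).** Noise can always be added to the responses, so it suffices to treat fixed $\theta\ne1$. Then $k\sigma=O(\log k/\ell)$ and $c\gg\log^2n$. By (9), the support is recovered exactly with probability $1-O(1/n+k\sigma\sqrt{\log n})\to1$. For the negative statement, we may reveal the support. In both cases we can take $n=k$, and (6) holds. Below, $\varepsilon$ denotes the parameter of Lemma 1.

*The case $\theta>1$.* By (7), (10) with $J=[c]$, Markov's inequality and (13), with probability tending to one,

$$\log Z_\lambda\ge U-c\log k-\sqrt T\ge\big(\kappa-\varepsilon-\kappa/\theta-o(1)\big)T.$$

For small $\varepsilon$, the posterior probability $1/Z_\lambda$ of $\pi^*$ thus tends to zero in probability. For any estimator $\widehat\pi$ and any $v>0$, conditioning on the data gives $\mathbf P(\widehat\pi=\pi^*,\ 1/Z_\lambda\le v)\le v$. Hence $\mathbf P(\widehat\pi=\pi^*)\to0$.

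*The case $\theta<1$.* Maximize the likelihood over $\mathcal C_\lambda$. By relabeling, the error probability is the same for every $\pi^*\in\mathcal C_\lambda$.

An error requires some $\tau$ other than the identity with $W(\tau)\ge1$ and $\tau\pi^*\in\mathcal C_\lambda$. Some component of $\tau$ then has weight at least one. Since all cycle lengths are equal, the restriction of $\tau$ to that component also preserves the type. So we may assume that $\tau$ has a single component $V_J$. Put $j=|J|$, $N=j\ell$ and $\delta_0=\kappa/160$.

First let $j\ge\delta_0c$. Eventually $c\le\eta T$, so (12) applies with $b=1$ and $J_1'=J_1=J$. We have $\kappa\sigma N^2\le\theta j\log k$. By (13), the expected total weight of these $\tau$ on $\mathcal G$ is at most

$$2^c\,C_\varepsilon^{2c}\,k\,\exp\big(-(1-\theta)\delta_0\,c\log k+c+6\varepsilon T\big).$$

This tends to zero for small $\varepsilon$. Such errors therefore have probability at most $2\varepsilon+o(1)$, where $\varepsilon$ is arbitrarily small.

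Now let $j<\delta_0c$. The permutation $\tau$ is even, so Lemma 2 gives $m=|\tau|\ge m_j=\max\{2,2j-2\}$. We use three estimates.

- The number of $\tau\in\mathcal P(V_J)$ with $|\tau|=m$ is the $m$-th elementary symmetric polynomial in $1,\dots,N-1$, which is at most $(N^2/2)^m/m!$.
- By (5), each of them has $W(\tau)\ge1$ with probability at most $(2\sigma)^m$.
- By Lemma 2 with $u=1$, and since $z_J\ge(N/e)^j$, each satisfies the conditions on $\pi^*$ with probability at most $C^j16^mN^{1-j}$.

The last two events are independent given $V_J$. The probability of an error involving $j$ cycles is thus at most

$$P_j=\binom cjC^jN^{1-j}\,\frac{(16N^2\sigma)^{m_j}}{m_j!}\,e^{16N^2\sigma}.$$

We have $\ell^2\sigma=O(\log k/c)\to0$ and $c\ell^3\sigma^2=O(\log^2k/k)$. Hence $P_1=O(c\ell^4\sigma^2)=O(\log^2k/c)\to0$. For $j\ge2$, Stirling's bounds give

$$P_j\le C^jc\,(c\ell^3\sigma^2)^{j-1}e^{16N^2\sigma}\le c\,\Big(\frac{C\log^2k}k\Big)^{j-1}e^{16N^2\sigma}.$$

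In particular, $P_2=O(\log^2k/\ell)\to0$. The choice of $\delta_0$ ensures that $e^{16N^2\sigma}\le k^{j/10}$. The terms with $3\le j<\delta_0c$ therefore sum to at most $k^{-7/10+o(1)}$. ∎

## Appendix D. Proof of Theorem 3

For $a\ne b$, let $i$ and $i'$ be the preimages of $a$ and $b$ under $\pi^*$. Call $\{a,b\}$ *free* if $a,b,i,i'$ are distinct. There are always at least $\binom k2-k$ free pairs.

Conjugating $\pi^*$ by the transposition $(i\,i')$ interchanges $i$ and $i'$. This operation is an involution on the set of elements of $\mathcal C_\lambda$ for which $\{a,b\}$ is free. Given that the pair is free, the scores

$$Q_0=\gamma(M_{ia}+M_{i'b}),\qquad Q_1=\gamma(M_{ib}+M_{i'a})$$

are therefore exchangeable and independent of $\omega$.

Let $\mathcal B_{ab}$ be the event that $Q_0=-\infty$ or $Q_1+\log W_{ab}>Q_0$. On this event, the MAP estimator cannot be correct at both $i$ and $i'$. Otherwise it would have posterior weight zero, or exchanging the two assignments would increase its posterior weight.

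Condition on $\mu$, on the pair being free, and on the unordered pair $\{Q_0,Q_1\}$. Write $g=g_{ab}$, so that $\log W_{ab}\sim N(-g^2,2g^2)$. If one of the scores is $-\infty$, then $\mathcal B_{ab}$ has probability at least $1/2$. Otherwise, with $\Delta=|Q_1-Q_0|$, its probability is

$$\frac12\,\Phi\Big(\frac{\Delta-g^2}{\sqrt2\,|g|}\Big)+\frac12\,\Phi\Big(\frac{-\Delta-g^2}{\sqrt2\,|g|}\Big).$$

Differentiation shows that this expression is non-decreasing in $\Delta\ge0$. In both cases, $\mathcal B_{ab}$ has conditional probability at least $\Phi(-|g|/\sqrt2)$.

Fix $K$. Call $\{a,b\}$ *isolated* if $|g|\le K$ and all other $n-2$ means are farther than $2K\sigma$ from $\mu_a$ and $\mu_b$. Given $\mu_a$ and $\mu_b$, the second condition has probability $1-O(Kn\sigma)=1-o(1)$.

If the pair is isolated and $\mathcal B_{ab}$ occurs, the squared errors at $i$ and $i'$ sum to at least $2g^2\sigma^2$. Indeed, either the two assignments are exchanged, or one of them lies outside $\{a,b\}$ and costs at least $4K^2\sigma^2$. Isolated pairs are disjoint, so these losses add up:

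$$\sigma^{-2}\,\mathbf E\|(\widehat\Pi_M-\Pi^*)\mu\|_2^2\ge(1-o(1))\,\frac{k^2}2\cdot\frac\sigma{2\sqrt\pi}\int_{-K}^K2g^2\,\Phi\big(-|g|/\sqrt2\big)\,dg.$$

The $o(1)$ term does not depend on $M$ or $\gamma$, and depends on $\lambda$ only through $k$. As $K\to\infty$, the integral tends to $16/(3\sqrt\pi)$, which gives the constant $4/(3\pi)$. ∎
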